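# When Does the Separable Direct Effect on Recurrent Events Have the Right Sign? Sharp Limits under Bounded Intensities

Claude

*Autonomous unpublished manuscript*

## Abstract

Separable direct effects compare recurrent event burden between treatments with different survival, and their sign is read as the direction in which treatment acts on the events. This reading can fail when events raise the risk of death. Doubling every patient's event intensity may lower the expected count, although the death mechanism is fixed and all identification conditions hold. We determine when this can happen. Suppose that the intensities are bounded by a deterministic function with integral $\bar\Lambda(t)$, and that the log intensity ratio is bounded, nonnegative and nondecreasing in time. Events and death may otherwise depend arbitrarily on event history and frailty. The direct effect at time $\tau$ is nonnegative in every such model if and only if $\bar\Lambda(\tau)\le c^*=3.59\ldots$, an explicitly characterized constant. Weighting events by $\exp\{-\bar\Lambda(t)/e\}$ restores the guarantee at all horizons, and $1/e$ cannot be lowered. The guarantee has a cost. For Poisson events without deaths, every deterministic time weighting that provides it retains the information of fewer than 6.53 events per patient, however long the follow-up. The discounted contrast approaches $2e\approx5.44$ when the rate equals its bound. If the effect may wane, the horizon, discount rate and information limit become exactly 1, 1 and 2.

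## 1. Introduction

Patients on mechanical circulatory support may bleed repeatedly, and bleeding is associated with their risk of death. A device can therefore change the number of bleeds in three ways. It can change the bleeding intensity, it can change survival for unrelated reasons, and it can change survival through the bleeds that it causes. A clinician who is told that a device has a favorable direct effect on bleeding will take this as a statement about the first of these.

Several methods address the second. The mean frequency function (Ghosh and Lin, 2000) counts events until death, and while-alive rates (Mao, 2023) divide this count by time alive. The separable effects framework (Stensrud et al., 2022; Janvin et al., 2024) splits treatment into a component $A_Y$ acting on events and a component $A_D$ acting on death, and varies $A_Y$ with $A_D$ fixed. Huang et al. (2026) showed that while-alive tests have directional errors under time-varying event rates. They proposed a test of the separable direct effect, PR-MSMaT, and used its sign to compare two types of device.

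Fixing $A_D$ does not remove the third pathway. Janvin et al. (2024) pointed out that the effect of $A_Y$ then includes paths from earlier events through death to later events. Other work excludes these paths by assuming that $A_Y$ does not affect survival (Stensrud et al., 2023; Zhao et al., 2026). Bühler et al. (2022) discuss more generally how marginal features mix the effects on several intensities. Classical comparison theorems (Whitt, 1981) need intensities to be ordered across different histories, which fails when one history ends in death. To our knowledge, this literature does not say when the third pathway can overturn the first.

We ask exactly this. If treatment raises the event intensity of every patient after every history, when must its separable direct effect be nonnegative? For bounded intensities and effects that do not wane, we obtain three answers without any isolation assumption:

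1. The sign is protected up to a cumulative intensity of $3.59\ldots$ and no further.
2. Discounting at $1/e$ times the intensity bound protects it at all horizons, and no smaller rate does.
3. Every protective time weighting has bounded information in the Poisson model without deaths. With long follow-up and a tight intensity bound, discounting attains more than 83% of the best possible value.

The proofs treat the death mechanism as a stopping rule. This leads to one-armed bandit problems of the kind studied by Bradt et al. (1956) and, with Poisson rewards, by Keller and Rady (2010). For a homogeneous Poisson process, our discounted stopping problem is an instance of the Lévy index problem of Kaspi and Mandelbaum (1995), and the number $1/e$ can be computed from their Wiener–Hopf formula. We give direct proofs that cover history-dependent intensities. The contribution lies in the reduction of the causal question to these problems, the resulting sharp guarantees, and the information bound.

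Section 2 revisits PR-MSMaT through an example, and Section 3 sets out the framework. Section 4 states the results. Section 5 compares weightings numerically, Section 6 considers the device comparison, and Section 7 concludes. Proofs are in the Appendix.

## 2. PR-MSMaT: A Revisit

Let $\mu^{a_Y,a_D}(t)$ be the mean number of events by time $t$ when $A_Y=a_Y$ and $A_D=a_D$. With treatment indicators $A_i$ and at-risk indicators $Z_i(t)$, PR-MSMaT standardizes

$$
U_n=\int_0^\tau\sum_{i=1}^nZ_i(t)A_i\,\{d\hat\mu^{1,a_D}(t)-d\hat\mu^{0,a_D}(t)\}. \tag{1}
$$

If the estimated mean functions are uniformly consistent, integration by parts shows that $U_n/n$ converges in probability to

$$
\Delta_w=\int_0^\tau w(t)\,\{d\mu^{1,a_D}(t)-d\mu^{0,a_D}(t)\}, \tag{2}
$$

with the nonincreasing weight $w(t)=E\{Z(t)A\}$. The weight $w\equiv1$ gives the ordinary separable direct effect at $\tau$.

Consider an uncensored randomized trial in which events are Poisson with rate 1 under $A_Y=0$ and rate $\rho>1$ under $A_Y=1$. Under $A_D=0$, each event before time $b<\tau$ is followed by death with probability $p$, and there are no other deaths. Under $A_D=1$ nobody dies. Fatal events form a thinned Poisson process, so

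$$
\mu^{1,0}(\tau)=p^{-1}(1-e^{-p\rho b})+\rho(\tau-b)e^{-p\rho b},
$$

and $\mu^{0,0}(\tau)$ is the same expression with $\rho=1$. Two observations follow.

(i) Take $\rho=2$, $p=1/2$, $b=2$ and $\tau=10$. The treated arm has 20 events per patient and twice the while-alive rate of the control arm. Nevertheless,
$$\mu^{1,0}(\tau)=2+14e^{-2}\approx3.89\;<\;4.21\approx2+6e^{-1}=\mu^{0,0}(\tau).$$
The weight in (2) is constant here. With a variance estimate of order $n$, PR-MSMaT at $a_D=0$ declares benefit with probability tending to one.

(ii) Take $p=1$ and $b=2\log\rho/(\rho-1)$. The direct effect equals $e^{-b}(1-\rho^{-1})(1+\rho^{-1}+b-\tau)$. Since $b<2$, it is negative at $\tau=4$ for every $\rho>1$.

The test is estimating its target correctly in this example, and the target itself is negative. The two mean curves cross, so the proportional rate working model fails. Such failure is to be expected. With Poisson events, the ratio $d\mu^{1,a_D}/d\mu^{0,a_D}$ is $\rho$ times a ratio of survival probabilities that starts at 1. It is therefore constant only if $A_Y$ leaves survival unchanged.

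## 3. Separable Effects Framework in Continuous Time

Let $N(t)$ count events on $[0,\tau]$, and let $X$ collect baseline characteristics, measured or not. Predictability refers to the filtration generated by $X$ and $N$. A *model* specifies the law of $X$ and, for $a\in\{0,1\}$, two predictable processes:

- The event intensity $\lambda_a(t)$ of a living patient with $A_Y=a$.
- The survival factor $S_a(t)\in[0,1]$ under $A_D=a$, which is nonincreasing in $t$. For a death hazard $h_a$, it equals $\exp\{-\int_0^th_a(s)ds\}$. Death immediately after an event is also allowed.

Write $E_a$ for expectation when $N$ has intensity $\lambda_a$. The g-formula is

$$
\mu^{a_Y,a_D}(t)=E_{a_Y}\int_0^tS_{a_D}(s)\,dN(s). \tag{3}
$$

Letting $N$ run to $\tau$ is only a computational device, since (3) counts no event after death. We fix $a_D$, write $S=S_{a_D}$, and consider the following conditions.

(i) **Envelope:** $\lambda_a(t)\le\bar\lambda(t)$ for both $a$, where $\bar\lambda$ is deterministic and integrable. Put $\bar\Lambda(t)=\int_0^t\bar\lambda(s)ds$.

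(ii) **Harm:** $\lambda_1(t)=e^{\theta(t)}\lambda_0(t)$ for a bounded predictable process $\theta\ge0$.

(iii) **No waning:** $\theta(t)$ is nondecreasing in $t$ along every path.

Condition (iii) includes proportional intensities, patient-specific intensity ratios, delayed effects, and effects that begin after the first event. Beneficial treatments are covered by exchanging the labels of $A_Y$.

A *weight* is a bounded, measurable, deterministic function $w\ge0$. We call it **sign-preserving** for $\bar\lambda$ if $\Delta_w\ge0$ in every model satisfying (i)–(iii).

The counterexamples in our theorems come from a much smaller class. A model satisfying (i)–(iii) is **elementary** if there is no $X$, the intensities are deterministic, $\theta$ is a positive constant, and the death hazards are bounded functions of $t$ and $N(t-)$ that are nondecreasing in $N(t-)$. A randomized trial generated by an elementary model satisfies consistency, exchangeability, positivity and the dismissible component conditions.

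## 4. Sign-Preserving Contrasts and the Discounted Test

The source of reversal is visible in a derivative. If an intensity with integral $\Lambda$ is multiplied by $e^\epsilon$, Appendix I shows that

$$
\frac{d}{d\epsilon}\int_0^\tau w\,d\mu\,\Big|_{\epsilon=0}=E\int_0^\tau w(t)S(t)\{1+N(t)-\Lambda(t)\}\,d\Lambda(t). \tag{4}
$$

The term 1 is the immediate increase in events. The term $N-\Lambda$ has mean zero, but it can have a negative mean among survivors if patients with many events die.

To state the first result, let $c\in(3,4]$. There are unique $b_2\in(2,3)$ and $b_1\in(0,2)$ such that

$$
\begin{aligned}
(b_2-2)e^{-b_2}&=(c-2)e^{-c},\\
(b_1-1)e^{-b_1}+(b_2-1)e^{-b_2}&=\{2(c-1)+(c-2)(c-b_2)\}e^{-c}.
\end{aligned} \tag{5}
$$

Define

$$
\begin{aligned}
\Psi(c)={}&b_1e^{-b_1}+\{b_1+b_2(b_2-b_1)\}e^{-b_2}\\
&-\{3c+2(c-1)(c-b_1)+\tfrac12(c-2)(c-b_2)(c+b_2-2b_1)\}e^{-c}.
\end{aligned} \tag{6}
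$$

Appendix II shows that $\Psi$ has a unique zero $c^*$, and that $3.59<c^*<3.60$.

**Theorem 1.** *(a) If $\bar\Lambda(\tau)\le c^*$, every nonincreasing weight is sign-preserving. (b) If $\bar\Lambda(\tau)>c^*$, some elementary model has $\mu^{1,a_D}(\tau)<\mu^{0,a_D}(\tau)$.*

Part (a) covers both the ordinary direct effect and the limit of PR-MSMaT. Its proof uses the bound $c^*$ only through $\int_0^\tau\lambda_1(t)dt\le c^*$ on every path. The least favorable death mechanism is simple. The first event is fatal if it arrives before the cumulative intensity reaches $b_1\approx1.23$, the second is fatal if it arrives before $b_2\approx2.58$, and the third is always fatal. Taking $a_D=0$, $S_1\equiv1$ and no censoring shows that the threshold is also sharp for PR-MSMaT.

**Theorem 2.** *(a) For every envelope and every nonincreasing weight $v$, the weight $v(t)\exp\{-\bar\Lambda(t)/e\}$ is sign-preserving. (b) For each $\delta\in[0,1/e)$ there is a finite $c_\delta$ such that, whenever $\bar\Lambda(\tau)\ge c_\delta$, some elementary model has $\Delta_w<0$ for $w=\exp(-\delta\bar\Lambda)$.*

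In part (a) of either theorem, $\Delta_w$ is strictly positive if $\theta$ is a positive constant and $\int_0^\tau w\,d\mu^{0,a_D}>0$. See Appendix III for the proofs.

Theorem 2 suggests a one-factor change to (1):

$$
U_n^{\rm d}=\int_0^\tau e^{-\bar\Lambda(t)/e}\sum_{i=1}^nZ_i(t)A_i\,\{d\hat\mu^{1,a_D}(t)-d\hat\mu^{0,a_D}(t)\}. \tag{7}
$$

This requires a prespecified bound on the event intensity, but no model for that intensity. The limit $\Delta_w$ of $U_n^{\rm d}/n$ vanishes when the two mean curves agree, and is nonnegative under (i)–(iii). Suppose that $(U_n^{\rm d}-n\Delta_w)/\hat\sigma_n$ is asymptotically standard normal for some standard error $\hat\sigma_n$. Under (i)–(iii), the one-sided level-$\alpha$ test then declares benefit with asymptotic probability at most $\alpha$. Our results concern the target of the test, and we do not develop a new variance estimator.

To measure the cost of weighting, consider Poisson events with rate $r$, cumulative rate $R$, and no deaths or censoring. The score $\int w\,dN$ has mean $\int w\,dR$ and variance $\int w^2dR$. With $n$ patients per arm and a small constant $\theta$, the two-sample statistic has noncentrality approximately $\theta\{nI(w;r)/2\}^{1/2}$, where

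$$
I(w;r)=\frac{(\int_0^\tau w\,dR)^2}{\int_0^\tau w^2\,dR},
$$

with $0/0=0$. Since $I(1;r)=R(\tau)$, this quantity is an effective number of events per patient.

**Theorem 3.** *If $w$ is sign-preserving for $\bar\lambda$ and $0\le r\le\bar\lambda$, then $I(w;r)<6.53$. For $w=\exp(-\bar\Lambda/e)$,*
$$
I(w;\bar\lambda)=2e\tanh\{\bar\Lambda(\tau)/(2e)\},
$$
*which tends to $2e$ as $\bar\Lambda(\tau)\to\infty$.*

See Appendix IV for the proof. The bound does not require $w$ to be monotone. It also shows that the envelope cannot simply be dropped. Because $I(w;Kr)=KI(w;r)$, a weight that is sign-preserving for every envelope must vanish almost everywhere.

The next result shows what condition (iii) contributes.

**Proposition 1.** *A weight gives $\Delta_w\ge0$ in every model satisfying (i) and (ii) if and only if*
$$
w(t)\ge\int_t^\tau w\,d\bar\Lambda\quad\text{for }d\bar\Lambda\text{-almost every }t. \tag{8}
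$$
*Thus $w\equiv1$ qualifies exactly when $\bar\Lambda(\tau)\le1$, and $\exp(-\delta\bar\Lambda)$ qualifies for all envelopes and horizons exactly when $\delta\ge1$. The supremum of $I(w;\bar\lambda)$ over envelopes and qualifying weights is 2.*

For Poisson events and a restricted death mechanism, a condition on the shape of the baseline rate can replace the bound on its size.

**Proposition 2.** *Let $r$ be positive, bounded, right-continuous and piecewise continuous, with integral $R$. Let events have intensity $\rho r(t)$, and let the death hazard be $\beta(t)+\gamma\{N(t-)\}$, where $\beta$ and $\gamma$ are bounded and nonnegative and $\gamma$ is nondecreasing. The mean count at $\tau$ is nondecreasing in $\rho\in(0,\infty)$ for all such $\beta,\gamma$ if and only if $R$ is log-concave on $(0,\tau]$.*

Nonincreasing rates and Weibull rates satisfy this condition, whereas a rate with an upward jump inside $(0,\tau)$ does not. See Appendix V for both proofs.

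## 5. Numerical Comparison

Table 1 reports the effective number of events when $r=\bar\lambda$ and $c=\bar\Lambda(\tau)$. The entries are evaluations of closed formulas. For reference, the last row gives the corresponding quantity for a log-rank analysis of the first event.

**Table 1.** Effective number of events per patient.

| Analysis | Formula | $c=1$ | $2$ | $4$ | $8$ | $16$ |
|---|---|---|---|---|---|---|
| Unweighted (protected only if $c\le c^*$) | $c$ | 1.00 | 2.00 | 4.00 | 8.00 | 16.00 |
| Follow-up cut at $\bar\Lambda=c^*$ | $\min(c,c^*)$ | 1.00 | 2.00 | 3.59 | 3.59 | 3.59 |
| Discount rate $1/e$ | $2e\tanh\{c/(2e)\}$ | 0.99 | 1.91 | 3.41 | 4.89 | 5.41 |
| Discount rate 1 (allows waning) | $2\tanh(c/2)$ | 0.92 | 1.52 | 1.93 | 2.00 | 2.00 |
| First event only | $1-e^{-c}$ | 0.63 | 0.86 | 0.98 | 1.00 | 1.00 |

Just above the threshold, shortening follow-up costs less than discounting. With frequent events, discounting is better and retains over five times the information of a first-event analysis.

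The power simulations of Huang et al. (2026) have cumulative intensity 2 in the control arm. In their constant and decreasing baseline scenarios, the ratio of control to treated intensity is nondecreasing. By Theorem 1, no death mechanism could reverse the sign in the continuous-time versions of those two scenarios.

## 6. Application

Huang et al. (2026) compare biventricular and left ventricular assist devices at 1, 2, 5, 10 and 15 months. At the longer horizons, their statistic favors biventricular support. We have not analyzed these data, but our results describe what such a finding can exclude.

Suppose that their identification conditions hold and that the population contrast at 15 months is negative. If no patient's bleeding intensity exceeds 2.8 per year, then $\bar\Lambda(\tau)\le3.5$. Theorem 1 then excludes a uniformly harmful, non-waning effect of biventricular support, whatever the effect of bleeding on death.

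Harm concentrated just after surgery is a waning effect. Proposition 1 excludes that explanation if intensities are at most 0.8 per year. At 5 months, the corresponding bounds are 8.6 and 2.4 per year. These bounds apply to individual intensities after every history, so they are stronger than bounds on the cohort's average rate.

## 7. Discussion

Holding the death mechanism fixed removes differences in survival when treatment has no effect on event intensities. It does not ensure that a nonzero contrast points in the direction of the effect on those intensities. For bounded intensities and non-waning effects, we have found the exact horizon up to which it does, and the smallest discount rate that extends the guarantee to all horizons. A reversed contrast is still a correct statement about expected counts in the hypothetical trial, where the lower count arises because patients die sooner.

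The thresholds are worst-case values. In the least favorable model of Theorem 1, about 86% of patients die. Exceeding $c^*$ therefore makes reversal possible without implying that it is likely, and bounds on mortality should permit longer horizons.

The envelope also excludes unbounded multiplicative frailties, although Theorem 3 shows that some restriction is necessary. That theorem concerns deterministic time weights and does not limit methods that model the event intensity. We have not determined the exact information limit between $2e$ and 6.53.

## Appendix

### I. Derivation of the Response Formula

Assume (i) and (ii), and put $\xi=wS$. For real $\epsilon$, let $E^\epsilon$ denote expectation under the intensity $\lambda^\epsilon=e^{\epsilon\theta}\lambda_0$, whose integral is $\Lambda^\epsilon$. Define $f(\epsilon)=E^\epsilon\int_0^\tau\xi\,dN$, so that $\Delta_w=f(1)-f(0)$.

**Lemma 1.** *The function $f$ is real analytic, and*
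$$
f'(\epsilon)=E^\epsilon\int_0^\tau\xi(t)\Big\{\theta(t)+\int_0^t\theta\,d(N-\Lambda^\epsilon)\Big\}d\Lambda^\epsilon(t). \tag{A.1}
$$

*Proof.* By Jacod's formula (Andersen et al., 1993, Section II.7), the likelihood ratio up to time $t$ is
$$
L^\epsilon(t)=\exp\Big\{\epsilon\int_0^t\theta\,dN-\int_0^t(e^{\epsilon\theta}-1)\lambda_0\,ds\Big\}.
$$
Since $\xi$ is predictable,
$$f(\epsilon)=\int_0^\tau E_0\{L^\epsilon(t)\xi(t)e^{\epsilon\theta(t)}\lambda_0(t)\}dt.$$
For complex $\epsilon$ in a bounded set, the expression in braces is bounded in modulus by $Ce^{CN(\tau)}\bar\lambda(t)$ for some constant $C$. By (i), $N(\tau)$ is stochastically dominated by a Poisson variable, so this bound is integrable. Hence $f$ is analytic and can be differentiated under the integral. Finally, $\partial_\epsilon\log L^\epsilon(t)=\int_0^t\theta\,d(N-\Lambda^\epsilon)$. ∎

Let $\Pi$ be a unit-rate Poisson process. For a nondecreasing, right-continuous function $g\ge0$, define
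$$
m_g(s)=E\big[\{1+\Pi(s)-s\}\,\mathbf 1\{\Pi(x)\le g(x)\text{ for all }x\le s\}\big].
$$

**Lemma 2.** *Let $0\le r\le\bar\lambda$ be deterministic, with integral $R$. If $\int_0^\tau w(t)m_g\{R(t)\}\,dR(t)<0$, then some elementary model has $\Delta_w<0$.*

*Proof.* Let $N=\Pi\circ R$, and take the death hazard $\kappa\mathbf 1[N(t-)>g\{R(t)\}]$. By right-continuity, any exceedance of $g\circ R$ by $N$ lasts for a positive time. Thus, for each fixed $t$, as $\kappa\to\infty$, $S(t)$ converges almost surely to the indicator of no exceedance on $[0,t]$.

Apply (A.1) with $\lambda_0=r$ and $\theta=1$. By dominated convergence, $f'(0)$ tends to the stated negative integral. Hence $f(-\epsilon)>f(0)$ for some finite $\kappa$ and some $\epsilon>0$. The model with treated intensity $r$ and control intensity $e^{-\epsilon}r$ is the one required. ∎

### II. Two Inequalities for Counting Processes

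**Lemma 3.** *Let $N$ be a counting process with absolutely continuous compensator $\Lambda$, where $\Lambda(\tau)\le c$ for a constant $c$. Let $\xi$ be bounded, nonnegative, nonincreasing and predictable. Then*
$$
E\int_0^\tau\xi\,\omega(\Lambda)\,(1+N-\Lambda)\,d\Lambda\ge0
$$
*if either (a) $\omega\equiv1$ and $c=c^*$, or (b) $\omega(s)=e^{-s/e}$ and $c$ is arbitrary.*

*Proof.* Write $\xi=\int_0^\infty K_z\,dz$, where $K_z=\mathbf 1(\xi>z)$. The counting process $\int K_z\,dN$ has compensator $\int K_z\,d\Lambda$, and these agree with $N$ and $\Lambda$ as long as $K_z=1$. It therefore suffices to treat $\xi\equiv1$.

Let $u_0,u_1,\ldots$ be Lipschitz functions on $[0,c]$, all but finitely many identically zero. Put $\mathcal Au_k=u_k'+u_{k+1}-u_k$. Changing variables between the jumps of $N$ and compensating the jumps gives
$$
E\,u_{N(\tau)}\{\Lambda(\tau)\}=u_0(0)+E\int_0^\tau\mathcal Au_{N(t)}\{\Lambda(t)\}\,d\Lambda(t). \tag{A.2}
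$$
It is enough to find such functions with
$$
u_k\ge0,\qquad u_0(0)=0,\qquad \mathcal Au_k(s)\le\omega(s)(1+k-s)\ \text{ for almost every }s. \tag{A.3}
$$

*Case (a): construction.* For now let $c\in(3,4]$. Set $H_k=0$ for $k\ge3$, and define successively, for $k=2,1,0$,
$$
q_k(s)=(s-k-1)e^{-s}+H_{k+1}(s)^+,\qquad H_k(s)=\int_s^cq_k(x)\,dx.
$$
Each $q_k$, once positive, stays positive up to $c$:

- For $q_2(s)=(s-3)e^{-s}$ this is clear.
- The function $H_2(s)=(s-2)e^{-s}-(c-2)e^{-c}$ is negative on $[0,2]$. So $q_1$ is negative on $[0,2)$ and positive on $(2,c]$.
- Consequently $H_1$ increases on $[0,2]$. So $q_0$ increases on $[0,1]$, and it is positive on $(1,c]$.

It follows that $q_k(s)\le0$ whenever $s<c$ and $H_k(s)\le0$.

Take $u_k(s)=e^sH_k(s)^+$, so that $\mathcal Au_k=e^s\{(H_k^+)'+H_{k+1}^+\}$. Let $k\le2$. On $\{H_k>0\}$ this expression equals $1+k-s$. Almost everywhere on $\{H_k\le0\}$ it equals $1+k-s+e^sq_k(s)$, which is at most $1+k-s$. For $k\ge3$ it equals zero, and $1+k-s\ge0$ because $s\le4$. Thus (A.3) holds provided that $H_0(0)\le0$.

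*Case (a): the constant.* The function $H_2$ is positive exactly on $(b_2,c)$, where $b_2\in(2,3)$ solves the first equation in (5). For $s\le2$,
$$
H_1(s)=(s-1)e^{-s}+(b_2-1)e^{-b_2}-\{2(c-1)+(c-2)(c-b_2)\}e^{-c}.
$$
This is strictly increasing and negative at 0. It is positive at 2 because $q_1>0$ on $(2,c]$. Hence $H_1$ is positive exactly on $(b_1,c)$, where $b_1\in(0,2)$ solves the second equation in (5).

Put $Q(s)=\tfrac12(s-b_2)^+(s+b_2-2b_1)$. Two applications of Fubini's theorem give
$$
H_0(0)=\int_0^c\{(s-1)+(s-2)(s-b_1)^++(s-3)Q(s)\}e^{-s}ds. \tag{A.4}
$$
On their supports, the three terms have antiderivatives equal to $-e^{-s}$ times
$$
s,\qquad s+(s-1)(s-b_1),\qquad s+(s-1)(s-b_1)+(s-2)Q(s),
$$
respectively. Therefore $H_0(0)=\Psi(c)$.

The recursion shows that $\Psi$ is continuous. It is also strictly increasing. Indeed, by downward induction on $k$, increasing $c$ does not decrease $q_k$ on the old interval, and it adds an interval on which $q_k>0$. Solving (5) and substituting in (6) gives the following values.

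| $c$ | $b_2$ | $b_1$ | $\Psi(c)$ |
|---|---|---|---|
| 3.59 | 2.57788 | 1.23147 | $-0.00019$ |
| 3.60 | 2.57283 | 1.22878 | $+0.00187$ |

Thus $\Psi$ has a unique zero $c^*$, which lies in $(3.59,3.60)$, and (A.3) holds at $c=c^*$.

*Case (b).* The kernel $\phi(y)=e^{y-1}\mathbf 1(0\le y\le1)$ has mass $1-1/e$. Define $V=\sum_{j\ge0}\phi^{*j}*V_0$, where $V_0(x)=x^+$ and $*$ denotes convolution. Then $V$ is Lipschitz, $0\le V(x)\le e\,x^+$, and
$$
V(x)=x^++e^{x-1}\int_{x-1}^xe^{-z}V(z)\,dz.
$$
Differentiating gives
$$
V'(x)+V(x-1)-(1+1/e)V(x)=1-x,\qquad x>0.
$$
For $x<0$, the left side is zero and hence smaller than $1-x$. The functions $u_k(s)=e^{-s/e}V(s-k)$ therefore satisfy (A.3), with equality in its last condition when $s>k$. ∎

### III. Proofs of Theorems 1 and 2

*Parts (a).* Fix $\epsilon\le1$, so that $\lambda^\epsilon\le\lambda_1\le\bar\lambda$. For $y\ge0$, put
$$
J_y=\mathbf 1(\theta>y),\qquad N_y=\int J_y\,dN,\qquad\Lambda_y=\int J_y\,d\Lambda^\epsilon.
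$$
Under $E^\epsilon$, the process $N_y$ has compensator $\Lambda_y$. By (iii), $N_y(t)=\Lambda_y(t)=0$ whenever $J_y(t)=0$. Substituting $\theta=\int_0^\infty J_y\,dy$ inside the braces of (A.1) gives
$$
f'(\epsilon)=\int_0^\infty\Big\{E^\epsilon\int_0^\tau wS\,(1+N_y-\Lambda_y)\,d\Lambda_y\Big\}dy. \tag{A.5}
$$

In Theorem 1, $wS$ is nonincreasing and $\Lambda_y(\tau)\le c^*$, so Lemma 3(a) applies. In Theorem 2,
$$
wS=\{vS\,e^{-(\bar\Lambda-\Lambda_y)/e}\}\,e^{-\Lambda_y/e}.
$$
The factor in braces is bounded, predictable and nonincreasing, so Lemma 3(b) applies. In both cases $f'\ge0$ on $(-\infty,1]$, and hence $\Delta_w\ge0$.

If $\theta$ is a positive constant, then $f(\epsilon)\to0$ as $\epsilon\to-\infty$. If also $f(0)>0$, the analytic function $f$ is not constant on any interval. This gives $f(1)>f(0)$.

*Theorem 1(b).* Take $c=\min\{4,\bar\Lambda(\tau)\}>c^*$ and $r=c\bar\lambda/\bar\Lambda(\tau)$. With $b_1,b_2$ given by (5), put
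$$g(s)=\mathbf 1(s\ge b_1)+\mathbf 1(s\ge b_2).$$
The probabilities that $\Pi$ has not exceeded $g$ by time $s$ and equals 0, 1 or 2 at that time are $e^{-s}$, $(s-b_1)^+e^{-s}$ and $Q(s)e^{-s}$, respectively. By (A.4), $\int_0^cm_g(s)ds=-\Psi(c)<0$. Apply Lemma 2 with $w\equiv1$.

*Theorem 2(b).* Write $m$ for $m_g$ with $g(s)=s$. The continuous ballot theorem (Takács, 1967) states that
$$
P\{\Pi(x)\le x\text{ for all }x\le s\mid\Pi(s)=k\}=(1-k/s)^+.
$$
Let $p_k=e^{-s}s^k/k!$, $p_{-1}=0$ and $j=\lfloor s\rfloor$. Since $(1-k/s)p_k=p_k-p_{k-1}$, summation by parts gives
$$
m(s)=\sum_{k\ge0}(1+k-s)(1-k/s)^+p_k=(1+j-s)p_j-\sum_{k<j}p_k. \tag{A.6}
$$
The first expression is continuous in $s$. On $(j,j+1)$, the second has derivative $(2+j-s)(p_{j-1}-p_j)<0$. Thus $m$ is strictly decreasing, and $m(1)=0$.

Let $T$ be the first time that $\Pi(s)>s$. Apply (A.2) on $[0,c]$ to $\Pi$ stopped at $T$, using the functions from case (b) of Lemma 3. Equality holds in (A.3) at almost every time before $T$, and $V\{T-\Pi(T)\}=0$. Hence
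$$
\int_0^ce^{-s/e}m(s)ds=e^{-c/e}E[V\{c-\Pi(c)\}\mathbf 1(T>c)]\in[0,\,ce^{1-c/e}].
$$
Letting $c\to\infty$ shows that $\int_0^\infty e^{-s/e}m(s)ds=0$.

If $\delta<1/e$, the sign change of $m$ at 1 implies
$$e^{-\delta s}m(s)<e^{1/e-\delta}e^{-s/e}m(s),\qquad s\ne1.$$
So $\int_0^ce^{-\delta s}m(s)ds<0$ for all sufficiently large $c$. Apply Lemma 2 with $r=\bar\lambda$. ∎

### IV. Proof of Theorem 3

Since $w$ is sign-preserving, Lemma 2 gives $\int_0^\tau w\,m(R)\,dR\ge0$. By the Cauchy–Schwarz inequality,
$$
\int_0^\tau w\,dR\le\int_0^\tau w\{1+3m(R)\}^+dR\le\Big(K\int_0^\tau w^2dR\Big)^{1/2},
$$
where $K=\int_0^\infty[\{1+3m(s)\}^+]^2ds$. It remains to bound $K$.

By (A.6), $m(s)=(1-s)e^{-s}$ on $[0,1]$ and $m(s)=-(s-1)^2e^{-s}$ on $[1,2]$. These intervals contribute
$$
1+6e^{-1}+\tfrac94(1-e^{-2})<5.153
$$
and
$$
1-6e^{-1}(2-5e^{-1})+\tfrac{27}4e^{-2}(1-7e^{-2})<0.694.
$$
At integers $j\ge2$, (A.6) gives $-m(j)=P\{\Pi(j)\le j-2\}$. For $j=2,\ldots,11$, these probabilities exceed
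$$
0.1353,\ 0.1991,\ 0.2381,\ 0.2650,\ 0.2850,\ 0.3007,\ 0.3133,\ 0.3238,\ 0.3328,\ 0.3405.
$$
Because $m$ is decreasing, the integrand vanishes beyond 11, and the interval $[2,11]$ contributes at most $\sum_{j=2}^{10}\{1+3m(j)\}^2<0.674$. Thus $I(w;r)\le K<6.53$.

For the discounted weight, with $c=\bar\Lambda(\tau)>0$,
$$
I(w;\bar\lambda)=\frac{e^2(1-e^{-c/e})^2}{(e/2)(1-e^{-2c/e})}=2e\tanh\{c/(2e)\}.\qquad∎
$$

### V. Proofs of Propositions 1 and 2

*Proposition 1.* Put $G(t)=\int_t^\tau w\,d\bar\Lambda$, and suppose that (8) holds. For $\epsilon\in[0,1]$, discard the nonnegative term $\int\theta\,dN$ in (A.1) and exchange the order of integration. Since $S$ is nonincreasing,
$$
f'(\epsilon)\ge E^\epsilon\int_0^\tau\theta(t)\Big\{\xi(t)-\int_t^\tau\xi\,d\Lambda^\epsilon\Big\}d\Lambda^\epsilon(t)\ge E^\epsilon\int_0^\tau\theta S\,(w-G)\,d\Lambda^\epsilon\ge0.
$$

Suppose instead that (8) fails. For some $\eta>0$, the set $\{w\le G-2\eta\}$ has positive $d\bar\Lambda$-measure. Since $G$ is uniformly continuous, intersecting this set with a suitable short interval gives a time $t_1$ and a set $B\subset[0,t_1]$ of positive measure on which $w\le G(t_1)-\eta$.

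Let the intensity be $x\bar\lambda$ on $B$, zero elsewhere in $[0,t_1]$, and $\bar\lambda$ after $t_1$. Let events in $B$ be fatal, with no other deaths. As $x\downarrow0$, the weighted mean count is
$$
G(t_1)+x\int_B\{w-G(t_1)\}\,d\bar\Lambda+O(x^2).
$$
For small $x$, using $x$ under control and $2x$ under treatment satisfies (i) and (ii) and gives $\Delta_w<0$.

The statements about constant and exponential weights follow by substitution in (8). Condition (8) also gives
$$\int_0^\tau w^2d\bar\Lambda\ge\int_0^\tau wG\,d\bar\Lambda=G(0)^2/2,$$
so $I(w;\bar\lambda)\le2$. The weight $e^{-\bar\Lambda}$ has $I=2\tanh\{\bar\Lambda(\tau)/2\}$, which approaches this bound. ∎

*Proposition 2.* Write $\mu_\rho$ for the mean count at $\tau$. Let $\Gamma_j$ be the arrival times of $\Pi$. Put $T_0=0$ and $T_j=R^{-1}(\Gamma_j/\rho)$ when $\Gamma_j\le\rho R(\tau)$, with $T_j=\infty$ otherwise. Then
$$
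\mu_\rho=\sum_{k\ge1}E\Big[\mathbf 1(T_k\le\tau)\exp\Big\{-\int_0^{T_k}\beta(t)dt-\sum_{j=0}^{k-1}\gamma(j)(T_{j+1}-T_j)\Big\}\Big].
$$
If $R$ is log-concave, the inverse $\psi$ of $\log R$ is increasing and convex, and $T_j=\psi(\log\Gamma_j-\log\rho)$ whenever $j\ge1$ and $T_j$ is finite. Every finite event time and every gap between such times is therefore nonincreasing in $\rho$. Hence each summand is nondecreasing in $\rho$.

If $R$ is not log-concave, there are $0<t_1<t_2<\tau$ with $r(t_1)/R(t_1)<r(t_2)/R(t_2)$. Take $\beta=0$, $\gamma(j)=\kappa\mathbf 1(j\ge\ell)$ and $\rho_i=\ell/R(t_i)$, so that $\rho_1>\rho_2$. In this model,
$$\mu_\rho=\rho\int_0^\tau r(t)\,E\,e^{-\kappa(t-T_\ell)^+}dt.$$
Under $\rho_i$, the law of large numbers gives $T_\ell\to t_i$ as $\ell\to\infty$. Therefore
$$
\frac{\mu_{\rho_i}}{\ell}\longrightarrow1+\frac1{R(t_i)}\int_{t_i}^\tau r(t)e^{-\kappa(t-t_i)}dt.
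$$
As $\kappa\to\infty$, $\kappa$ times the last term tends to $r(t_i)/R(t_i)$. Choosing first $\kappa$ and then $\ell$ sufficiently large gives $\mu_{\rho_1}<\mu_{\rho_2}$. ∎
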